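# Minimax-optimal discrete dynamics for real-time varying nonlinear optimization with analytic solution paths

Claude

*Autonomous unpublished manuscript*

**Abstract** For real-time varying nonlinear optimization (RTVNO), the discrete-time Zhang dynamics (DTZD) model has a maximum steady-state residual error (MSSRE) of $O(\tau^2)$, where $\tau$ is the sampling gap. Later methods reach $O(\tau^p)$ for each fixed $p$. This paper finds the exact limit of accuracy when the solution path is analytic and bounded by $M$ in a half-strip of half-width $\rho$. We assume that the Hessian near the path is Lipschitz and uniformly positive definite with norm at most $L$, that the initial point is near the path, and that arithmetic is exact. For small $\tau$, the minimax MSSRE of deterministic methods that use only past samples of the objective equals $LM\Theta$, where $\Theta\sim\sqrt{8\rho/\tau}\,e^{-\pi\rho/(2\tau)}$. An explicit model with one Newton step per sample attains this value up to a factor $1+O(\tau\ln^2(1/\tau))$. If the Hessian is only $\alpha$-Hölder and one round of queries per sample is allowed, the optimal exponent drops from $\pi/2$ to $2\pi\alpha/(1+\alpha)^2$. For Lipschitz Hessians, a self-tuning variant attains the minimax value asymptotically without knowing $\rho$, and also gives $O(\tau^p)$ on paths with bounded first and $p$th derivatives.

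**Keywords** Time-varying nonlinear optimization · Discrete-time · Steady-state residual error · Newton iteration · Optimal recovery

## 1 Introduction

In RTVNO, the minimizer at the next sampling instant must be computed before the objective at that instant is available. Jin and Zhang [1] showed that their DTZD model has an MSSRE of $O(\tau^2)$, against $O(\tau)$ for Newton-Raphson iteration (NRI). Simonetto et al. [2] obtained a prediction error of the same order with prediction-correction methods. Multistep formulas then raised the order, for example to $O(\tau^4)$ in [3]. Bastianello et al. [4] reached any fixed order for time-invariant Hessians, and Kamijima et al. [5] removed that restriction by extrapolating corrected iterates with binomial weights. Other recent work assumes a known dynamical model of the variation [6] or drops strong convexity [7]. To our knowledge, the $O(\tau^p)$ bounds of [5] are the best available without a model of the variation.

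For analytic paths, no fixed order is optimal. However, letting the order grow with $1/\tau$ is delicate, because accurate extrapolation amplifies the errors of earlier iterates exponentially. The analysis in [5] needs a corrector that contracts by a factor of about $2^{-p}$, and its gradient correctors use a number of steps proportional to $p$. We show that a single Newton step suffices, and that its quadratic order is the exact threshold. Under the assumptions of Section 2, the results are as follows.

1) With a Lipschitz Hessian, one gradient, one Hessian and one linear solve per sample give an exponentially small MSSRE (Theorem 1).
2) No causal method, however expensive, improves the exponent or the leading constant in the worst case (Theorem 2).
3) With an $\alpha$-Hölder Hessian, $\alpha<1$, every one-round method has a strictly worse exponent, and the best such exponent is determined (Theorem 3).
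4) With a Lipschitz Hessian, one self-tuning model gives both the bound in 1) and the orders of [1, 5] on finitely smooth paths (Theorem 4).

Several ingredients are borrowed. Extrapolating corrected iterates is the scheme of [5]. Our weights, and the Blaschke product behind them, are those of Osipenko's optimal recovery formula [8], transferred to a strip. Recovery from inexact values is studied in [9, 10], and frequency-domain prediction of smooth signals in [11]. Theorem 3 uses Szegő's construction of predictors [12] and a resisting oracle [13]. Theorem 4 uses switching through a fixed list, an idea from adaptive control [14]. What is new is the analysis of the closed loop, in which the errors in the data are produced by the method itself, and the matching steady-state lower bounds.

The remainder has five sections. Section 2 formulates the problem, and Section 3 defines the models. Section 4 contains the theorems and proofs. Section 5 evaluates the bound on an example from [1], and Section 6 concludes.

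## 2 Problem formulation

This section specifies the problems and the methods that are compared.

### 2.1 Problem classes

Consider $\min_{\mathbf x\in\mathbb R^n}f(\mathbf x,t)$ for $t\ge0$, sampled at $t_k=k\tau$. Let $\mathbf g$ and $H$ be the gradient and Hessian of $f$ in $\mathbf x$, and let $\mathbf x^*(t)$ be a path with $\mathbf g(\mathbf x^*(t),t)=0$. Norms are Euclidean. Fix positive constants $\rho,M,r,\Gamma$, $\mu<L$ and $\alpha\le1$, and put
$$\nu=1+\alpha,\qquad K=\Gamma/\mu,\qquad r_0=\min\{r,(4K)^{-1/\alpha}\}.$$
The class $\mathcal F_\alpha$ consists of the problems with the following properties.

- **(A1)** For each $t$, on the ball $\|\mathbf x-\mathbf x^*(t)\|\le r$, the function $f(\cdot,t)$ is $C^2$, $\mu I\preceq H\preceq LI$, and $\|H(\mathbf x,t)-H(\mathbf x',t)\|\le\Gamma\|\mathbf x-\mathbf x'\|^\alpha$.
- **(A2)** The path extends holomorphically to $\{z:\operatorname{Re}z>-\rho,\ |\operatorname{Im}z|<\rho\}$, and $\|\mathbf x^*(z)\|\le M$ there.
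- **(A3)** The given initial point satisfies $\|\mathbf x_0-\mathbf x^*(0)\|\le r_0$.

Global convexity is not required. By Cauchy's estimate, (A2) gives $\|\dot{\mathbf x}^*(t)\|\le M/\rho$ for $t\ge0$.

For iterates $\mathbf x_k$, write $e_k=\|\mathbf x_k-\mathbf x^*(t_k)\|$. The MSSRE is $\limsup_{k\to\infty}\|\mathbf g(\mathbf x_k,t_k)\|$. If $e_k\le r$, then $\|\mathbf g(\mathbf x_k,t_k)\|\le Le_k$.

### 2.2 Classes of methods

A method is *causal* if $\mathbf x_{k+1}$ is a deterministic function of $\mathbf x_0$ and the functions $f(\cdot,t_0),\dots,f(\cdot,t_k)$. It may know $\tau$ and all constants of the class. NRI and the DTZD model [1, Eq. (14)] are causal. Methods that are supplied with exact time derivatives are outside this definition.

Fix $J\ge1$. A causal method is *one-round* if it accesses each $f(\cdot,t_k)$ only through $f$, $\mathbf g$ and $H$ at no more than $J$ points, all chosen from the answers received before $t_k$.

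The *minimax MSSRE* of a class of methods is the infimum, over those methods, of the supremum of the MSSRE over $\mathcal F_\alpha$.

## 3 Discrete-time solutions

All models below are one-round with $J=1$, and have the form
$$\mathbf y_k=\mathbf x_k-H^{-1}(\mathbf x_k,t_k)\mathbf g(\mathbf x_k,t_k),\qquad \mathbf x_{k+1}=\sum_{j=1}^d a_j\mathbf y_{k+1-j}.\tag{1}$$
NRI is the case $d=1$, $a_1=1$. Define
$$h=\frac{\pi\tau}{4\rho},\qquad\theta_m=\prod_{j=1}^m\tanh(jh),\qquad\theta_0=1,\qquad\Theta=\lim_{m\to\infty}\theta_m .$$
Gauss's product for the theta function [15, Ch. 21] gives $\Theta=\sum_{j\in\mathbb Z}(-1)^je^{-2hj^2}$. Poisson summation turns this into
$$\Theta=\sqrt{\frac{8\rho}{\tau}}\sum_{j\ge0}\exp\Big(-(2j+1)^2\frac{\pi\rho}{2\tau}\Big).\tag{2}$$
The *hyperbolic weights* of order $m$ are
$$a_{m,j}=(-1)^{j-1}\frac{\theta_m}{\theta_j\theta_{m-j}}\operatorname{sech}^2(jh),\qquad1\le j\le m.\tag{3}$$
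For fixed $m$ and $h\to0$, they tend to the binomial weights $(-1)^{j-1}\binom mj$.

**Newton hyperbolic extrapolation (NHE) model.** For small $h$, put
$$\ell=\ln\frac1h,\qquad N=\Big\lfloor\frac1h\ln\frac1{h\ell}\Big\rfloor,\qquad s=\Big\lceil\log_2\frac4h\Big\rceil,\qquad P=sN.$$
Let $m_1=1$ and $m_{i+1}=\min\{N,\lceil4m_i/3\rceil\}$, and let $R$ be the first index with $m_R=N$. Stage $i$ consists of the updates $(i-1)P\le k<iP$. Stage 1 uses NRI. Stage $i\ge2$ uses (1) with the weights (3) of order $m_i$. The weights of order $N$ are then kept forever. The model depends only on $\tau$ and $\rho$.

**Self-tuning model.** Let $T=\lceil1/\tau\rceil$. Consider the following schedules, each with a warm-up length.

- The NHE model with parameter $\rho'$, for each multiple $\rho'$ of $\tau^2$ in $[\sqrt\tau,1/\tau]$. The warm-up length is its value of $RP$.
- For each integer $1\le p\le T$, $2T$ steps of NRI followed by the binomial weights of order $p$. The warm-up length is $(p+2)T$.

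A *trial* is a schedule together with a threshold $\beta=(1+\tau)^{-i}$, where $i$ is an integer with $0\le i\le\tau^{-3}$. Trials are run in order of increasing threshold. A trial is abandoned at index $k$ if either

- it proposes a point farther than $\sqrt\tau$ from $\mathbf y_k$, or
- its warm-up is over and $\|\mathbf g(\mathbf x_k,t_k)\|>\beta$.

In that event we set $\mathbf x_{k+1}=\mathbf y_k$ and start the next trial from this point. If the list is exhausted, NRI is used. This model depends only on $\tau$.

## 4 Theoretical analyses and results

For weights $a_j$, define the *gain* and the *defect* by
$$\Lambda=\sum_j|a_j|,\qquad D_{k+1}=\Big\|\mathbf x^*(t_{k+1})-\sum_ja_j\mathbf x^*(t_{k+1-j})\Big\|.$$
If $e_k\le r$, write $\mathbf g(\mathbf x_k,t_k)$ as the integral of $H$ along the segment from $\mathbf x^*(t_k)$ to $\mathbf x_k$. Then (A1) gives the usual Newton estimate $\|\mathbf y_k-\mathbf x^*(t_k)\|\le Ke_k^\nu$. Hence, while the errors are at most $r$,
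$$e_{k+1}\le D_{k+1}+K\Lambda\max_{1\le j\le d}e_{k+1-j}^\nu.\tag{4}$$

**Lemma 1** *Assume (A1). Let fixed weights of length at most $d$ be used for $k_0\le k<k_1\le\infty$, with $D_{k+1}\le\delta$. Suppose that $e_k\le E$ for $k_0-d<k\le k_0$, that $2\delta\le E\le r$, and that $4K\Lambda E^\alpha\le1$. Put $\gamma_i=(\nu^i-1)/\alpha\ge i$. Then, for every integer $i\ge0$,*
$$e_k\le E_i:=\max\{2\delta,\,2^{-\gamma_i}E\}\qquad\text{for }k_0+(i-1)d<k\le k_1 .$$

*Proof* We have $2K\Lambda E_i^\nu\le\frac12E_i(E_i/E)^\alpha$. This is at most $\delta$ if $E_i=2\delta$. Otherwise it equals $2^{-\gamma_{i+1}}E$, since $\gamma_{i+1}=\nu\gamma_i+1$. Therefore
$$\delta+K\Lambda E_i^\nu\le\max\{2\delta,\,2K\Lambda E_i^\nu\}\le E_{i+1}\le E_i.$$
The case $i=0$ follows from (4) by induction on $k$. The general case follows from (4) by induction on $i$. □

The next lemma is a half-strip version of the formula in [8].

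**Lemma 2** *Assume (A2). For $k\ge m\ge1$, the weights (3) satisfy*
$$D_{k+1}\le M\theta_m\Big(1+\frac{\theta_{k-m}}{2\Theta\sinh(2(k+1)h)}\Big).$$

*Proof* Put
$$\mathbf v(u)=\mathbf x^*(t_{k+1}+4\rho u/\pi),\qquad B(u)=\prod_{j=1}^m\tanh(u+jh),\qquad\mathbf F(u)=\frac{2\theta_m\mathbf v(u)}{B(u)\sinh2u}.$$
In the region $\operatorname{Re}u>-(k+1)h$, $|\operatorname{Im}u|<\pi/4$, the only possible poles of $\mathbf F$ are $0,-h,\dots,-mh$. The residue at $0$ is $\mathbf v(0)$. Since $B'(-jh)=(-1)^{j-1}\theta_{j-1}\theta_{m-j}$, the residue at $-jh$ is $-a_{m,j}\mathbf v(-jh)$. Thus $D_{k+1}$ is the norm of the sum of the residues.

Integrate over the boundary of the region, approaching the horizontal sides from within. The integrand decays exponentially as $\operatorname{Re}u\to+\infty$. On $|\operatorname{Im}u|=\pi/4$ we have $|B|=1$ and $|\sinh2u|=\cosh(2\operatorname{Re}u)$. The horizontal sides therefore contribute at most
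$$\frac{2M\theta_m}{\pi}\int_{\mathbb R}\frac{d\xi}{\cosh2\xi}=M\theta_m.$$
The vertical side has length $\pi/2$. On it, $|\sinh2u|\ge\sinh(2(k+1)h)$. Also $|B|\ge\theta_k/\theta_{k-m}\ge\Theta/\theta_{k-m}$, because $|\tanh u|\ge|\tanh\operatorname{Re}u|$ in the strip. This gives the second term. □

The following estimates are the reason one Newton step is enough. The gain of the hyperbolic weights is controlled by the defect at *half* the order.

**Lemma 3** *The gain $\Lambda_m$ of the weights (3) satisfies*
$$\Lambda_m\le\min\{2^m,\ 4/\theta_{\lfloor m/2\rfloor}\}.\tag{5}$$
*Moreover, as $h\to0$:*

1) $\theta_N/\Theta\le(1-e^{-2Nh})^{-1/h}=1+O(h\ell^2)$;
2) $\Lambda_N\theta_N=O(h)$;
3) $\max_{i<R}\Lambda_{m_{i+1}}\theta_{m_i}\to0$.

*Proof* Concavity of $\tanh$ gives $\theta_m/(\theta_j\theta_{m-j})\le\binom mj$, so $\Lambda_m\le2^m$. Next, $\operatorname{sech}^2\le2(1-\tanh)$ gives
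$$\frac{\operatorname{sech}^2(jh)}{\theta_j}\le2\Big(\frac1{\theta_j}-\frac1{\theta_{j-1}}\Big).$$
Let $p=\lfloor m/2\rfloor$. For $j\le p$, use $\theta_m/\theta_{m-j}\le1$. These terms of $\Lambda_m$ telescope to at most $2/\theta_p$. For $j>p$, we have $m-j\le p$ and hence $\theta_{m-j}\ge\theta_p$. These terms telescope to at most $(\theta_m/\theta_p)(2/\theta_m)=2/\theta_p$. This proves (5).

By the definition of $N$, $h\ell\le e^{-Nh}<h\ell e^h$. Statement 1) now follows from
$$\sum_{j>N}\ln\coth(jh)\le\frac1h\int_{Nh}^\infty\frac{2\,d\xi}{e^{2\xi}-1}=-\frac1h\ln(1-e^{-2Nh}).$$
For $0\le p<m$, the inequality $\tanh\xi\le\exp(-2e^{-2\xi})$ and comparison with an integral give
$$\theta_m/\theta_p\le e^{-X},\qquad X=h^{-1}e^{-2(p+1)h}\big(1-e^{-2(m-p)h}\big).\tag{6}$$
For $m=N$ and $p=\lfloor N/2\rfloor$ we obtain $X\ge\ell e^{-2h}(1-h\ell e^h)=\ell-o(1)$. With (5), this proves 2).

For 3), write $m=m_i$, $m'=m_{i+1}$ and $p=\lfloor m'/2\rfloor$. If $m\le3$, then $\Lambda_{m'}\theta_m\le16h$. If $m\ge4$, then $m'\le(4m+2)/3$, so $m-p\ge m/4$. By (5), it suffices to bound $\theta_m/\theta_p$. There are three cases, with $c>0$ an absolute constant.

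- If $mh\le\sqrt h$, then $\theta_m/\theta_p\le\tanh(mh)\le\sqrt h$.
- If $\sqrt h<mh\le1$, then (6) has $X\ge c/\sqrt h$.
- If $mh>1$, then $e^{-2ph}\ge e^{-Nh}\ge h\ell$, so (6) has $X\ge c\ell$.

All these bounds tend to zero uniformly in $i$. □

**Theorem 1** *Let $\alpha=1$. There are $h_0,C>0$, depending only on $K$, $M$ and $r$, with the following property. For $h\le h_0$ and every problem in $\mathcal F_1$, the NHE model is well defined, and*
$$\|\mathbf g(\mathbf x_k,t_k)\|\le Le_k\le(1+Ch\ell^2)LM\Theta\qquad\text{for all }k>RP.$$
*The transient lasts for a time $t_{RP}=O(\rho\ell^3)$.*

*Proof* Take $h$ small throughout. For $k\ge2N$ and $m\le N$, we have $\theta_{k-m}\le\theta_N\le2\Theta$ by Lemma 3. Also $\sinh(2(k+1)h)\ge\sinh(4Nh)\ge1/h$. Lemma 2 therefore gives
$$D_{k+1}\le(1+h)M\theta_m\le2M\theta_m.\tag{7}$$
By (2), $\Theta\ge e^{-\pi^2/(8h)}$. Since $\gamma_s=2^s-1$, it follows that
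$$2^{-\gamma_s}\le2^{1-4/h}\le\Theta.\tag{8}$$

We prove by induction on $i\le R$ that
$$e_k\le4M\theta_{m_i}\qquad\text{for }iP-N<k\le iP.\tag{9}$$
In stage 1, apply Lemma 1 with $d=\Lambda=1$, $E=r_0$ and $\delta=M\tau/\rho=4Mh/\pi$. For $s\le k\le P$ it gives
$$e_k\le\max\{8Mh/\pi,\ 2^{1-4/h}r_0\}\le4M\tanh h.$$
This proves (9) for $i=1$.

In stage $i+1$, apply Lemma 1 with
$$k_0=iP\ge2N,\qquad d=N,\qquad E=4M\theta_{m_i},\qquad\delta=2M\theta_{m_{i+1}}.$$
The defect bound is (7), and $2\delta\le E\le4Mh\le r$. The remaining condition is $16KM\Lambda_{m_{i+1}}\theta_{m_i}\le1$, which holds by Lemma 3, part 3). By (8), $2^{-\gamma_s}E\le4M\Theta\le2\delta$. Hence $E_s=2\delta$, which is (9) for $i+1$.

In the last stage we may take $k_1=\infty$, so $e_k\le4M\theta_N$ for all $k>RP-N$. For $k\ge RP$, inequalities (4) and (7) now give
$$e_{k+1}\le M\theta_N\big(1+h+16KM\Lambda_N\theta_N\big).$$
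By Lemma 3, parts 1) and 2), the right side is at most $(1+Ch\ell^2)M\Theta$. Finally, $R=O(\ell)$, $s=O(\ell)$ and $N\tau=O(\rho\ell)$, which bounds the transient. □

*Remark 1* The model stores $N=O(\ell/h)$ vectors and spends $O(nN)$ operations per sample on extrapolation. Errors in $\mathbf y_k$ are multiplied by the gain, which is exponentially large. Theorem 1 is a statement about exact arithmetic, and realizing it requires a working precision that grows with $\rho/\tau$.

Theorem 6 of [1] limits the accuracy of methods designed for static problems. The next theorem limits all causal methods.

**Theorem 2** *Let $0<\alpha\le1$ and $M\tau/\rho\le r_0$. The minimax MSSRE of causal methods on $\mathcal F_\alpha$ equals $LM\Theta$. The lower bound already holds for objectives $f=\frac L2\|\mathbf x-\mathbf x^*(t)\|^2$.*

*Proof* A causal method can obtain $\mathbf x^*(t_k)$ as the limit of Newton's iteration started at $\mathbf x^*(t_{k-1})$, or at $\mathbf x_0$ when $k=0$. Indeed, the starting error is at most $r_0$, and $Kr_0^\alpha\le1/4$. Apply the weights (3) to these exact values. Lemma 2 gives $\limsup e_k\le M\theta_m<r$, so the MSSRE is at most $LM\theta_m$. Letting $m\to\infty$ proves the upper bound.

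For the lower bound, fix a causal method and $\epsilon\in(0,1)$. For $\eta>0$, put
$$w(u)=e^{-\eta u^2}\prod_{j\ge1}\tanh(u+jh).$$
This function is holomorphic in $|\operatorname{Im}u|<\pi/4$ and real on the real axis. It satisfies
$$w(0)=\Theta,\qquad w(-jh)=0\ \ (j\ge1),\qquad|w(u)|\le e^{\eta\pi^2/16}e^{-\eta(\operatorname{Re}u)^2}.$$
Choose $\eta$ small, and then an integer $q$ large, so that $\sum_{i\ge1}|w(u-iqh)|\le(1-\epsilon)^{-1}$ throughout the strip. Let $\mathbf u$ be a unit vector. For signs $\xi_i=\pm1$, define
$$\mathbf x^*(z)=(1-\epsilon)M\sum_{i\ge1}\xi_i\,w\Big(\frac{\pi z}{4\rho}-iqh\Big)\mathbf u.$$
With $f=\frac L2\|\mathbf x-\mathbf x^*(t)\|^2$ and $\mathbf x_0=\mathbf x^*(0)=0$, the problem lies in $\mathcal F_\alpha$.

The $i$th term vanishes at $t_k$ for all $k<iq$. Hence $\mathbf x_{iq}$ depends only on $\xi_1,\dots,\xi_{i-1}$. The point $\mathbf x^*(t_{iq})$ equals a vector determined by those signs plus $\xi_i(1-\epsilon)M\Theta\,\mathbf u$. Choose each $\xi_i$ in turn so that $e_{iq}\ge(1-\epsilon)M\Theta$. This yields a single problem with MSSRE at least $(1-\epsilon)LM\Theta$. □

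Thus the NHE model is minimax up to a factor $1+O(h\ell^2)$. We next show that no weaker Hölder condition on the Hessian allows one round to do this.

**Theorem 3** *Fix $0<\alpha<1$ and $J\ge1$. The minimax MSSRE $\mathcal E(\tau)$ of one-round methods on $\mathcal F_\alpha$ satisfies*
$$\lim_{\tau\to0}\frac\tau\rho\ln\frac1{\mathcal E(\tau)}=\frac{2\pi\alpha}{(1+\alpha)^2}<\frac\pi2 .$$
*Models of the form (1) approach this exponent arbitrarily closely.*

*Proof* For $0<b<\pi$, let $\phi$ be the $2\pi$-periodic function equal to $\min\{|\omega|,b\}$ on $[-\pi,\pi]$. Its mean is $\kappa=b-b^2/(2\pi)$. Put $b_*=2\pi\alpha/(1+\alpha)$. The quantity $b-\kappa-\alpha\kappa$ has the sign of $b-b_*$, and $\kappa=2\pi\alpha/(1+\alpha)^2$ at $b=b_*$.

For each $\epsilon>0$, there are real polynomials $Q_\pm$ with
$$Q_\pm(0)=1,\qquad|Q_\pm(e^{\mathrm i\omega})|\le e^{\pm(\phi(\omega)-\kappa)+\epsilon}.\tag{10}$$
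To construct them, approximate $\pm(\phi-\kappa)$ within $\epsilon/2$ by a Fejér mean $\sum_{j\ge1}b_j\cos j\omega$. Then take a sufficiently long Taylor polynomial of $\exp(\sum_jb_j\zeta^j)$. Below, the constants $C$ and $C_1$ do not depend on $m$ or $\tau$.

*1) Upper bound on $\mathcal E$.* Take $b<b_*$, and choose $\epsilon$ so small that
$$b-\kappa+\epsilon<\alpha(\kappa-2\epsilon).\tag{11}$$
Fix $\rho'<\rho$, and let $N'=\lfloor\rho'/\tau\rfloor-2$ and $q=\deg Q_+$. For $0\le m\le N'$, write $A=Q_+^m=\sum_jA_j\zeta^j$, and define weights by
$$1-\sum_{j\ge1}a_j\zeta^j=(1-\zeta)A(\zeta).$$
The case $m=0$ is NRI. By (10), the gain satisfies
$$\Lambda^{(m)}\le2(qm+1)e^{m(b-\kappa+\epsilon)}.$$
Also, $|A(e^{\mathrm i\omega})|\le\eta e^{m|\omega|}$ for all real $\omega$, where $\eta=e^{-m(\kappa-\epsilon)}$.

The defect is $\|\sum_jA_j\mathbf v(-j)\|$, with $\mathbf v(z)=\mathbf x^*(t_{k+1}+\tau z)-\mathbf x^*(t_k+\tau z)$. By Cauchy's estimate,
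$$\|\mathbf v(z)\|\le V:=\frac{M\tau}{\rho-\rho'}\qquad\text{for }\operatorname{Re}z\ge-k,\ |\operatorname{Im}z|<m+2.$$

Suppose first that $\mathbf v$ is holomorphic with this bound in the whole strip $|\operatorname{Im}z|<m+2$. Put $c=m+1$ and $\Pi(\xi)=1/(2c\cosh(\pi\xi/(2c)))$. The Fourier transform of $\Pi$ is $1/\cosh(c\omega)$. Poisson's formula for the strip states that, for real $t$,
$$\mathbf v(t)=\int_{\mathbb R}\Pi(\xi-t)\frac{\mathbf v(\xi+\mathrm ic)+\mathbf v(\xi-\mathrm ic)}2\,d\xi.$$
So the defect is at most $V\int|G|$, where $G(\xi)=\sum_jA_j\Pi(\xi+j)$. The Fourier transform of $G$ has modulus at most $2\eta e^{-|\omega|}$, and hence $|G|\le\eta$. The integral of $|G|$ over $|\xi|>qm+2cm$ is at most
$$\frac4\pi e^{-\pi m}\sum_j|A_j|\le2(qm+1)\eta.$$
The defect is therefore at most $CV(m+1)^2\eta\le C_1\tau e^{-m(\kappa-2\epsilon)}$. We take $C_1\ge M/\rho$.

Now return to the half-strip, with $\tau$ and $m$ fixed. There is $k_*$ such that
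$$D_{k+1}\le\delta_m:=2C_1\tau e^{-m(\kappa-2\epsilon)}$$
for all $k\ge k_*$ and all problems in the class. Otherwise, Montel's theorem applied to a sequence of counterexamples with $k\to\infty$ would give a function on the whole strip that violates the preceding bound.

By (11), $\Lambda^{(m+1)}\delta_m^\alpha\le C\tau^\alpha$ uniformly in $m$. For small $\tau$, start with NRI, for which Lemma 1 applies with $E=r_0$ and $\delta=\delta_0$. Then use the orders $m=1,\dots,N'$ in succession, applying Lemma 1 with $d=qN'+1$, $E=2\delta_{m-1}$ and $\delta=\delta_m$. Run each order until the next order's $k_*$ has passed and the last $d$ errors are guaranteed to be at most $2\delta_m$. These stage lengths do not depend on the problem. Keeping the last order forever gives $\mathcal E\le2L\delta_{N'}$, so
$$\liminf_{\tau\to0}\frac\tau\rho\ln\frac1{\mathcal E}\ge(\kappa-2\epsilon)\frac{\rho'}\rho.$$
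Let $\epsilon\to0$, $\rho'\to\rho$ and $b\to b_*$.

*2) Lower bound on $\mathcal E$.* Take $b_*<b<\pi$, and choose $\epsilon$ so small that
$$b+\epsilon<\pi,\qquad b-\kappa-\epsilon>\alpha(\kappa+3\epsilon).\tag{12}$$
Let $\chi$ be a smooth even function that equals 1 on $[-b,b]$ and vanishes outside $[-b-\epsilon,b+\epsilon]$. With $m=\lceil\rho/\tau\rceil$ and $\beta=e^{-m(\kappa+3\epsilon)}$, define
$$w(z)=\frac\beta{2\pi}\int_{-\pi}^\pi\chi(\omega)\,Q_-(e^{-\mathrm i\omega})^m\,e^{\mathrm i\omega z}\,d\omega.$$
This function is entire and real on the real axis.

By (10), $Q_-(e^{-\mathrm i\omega})^m$ and its first two derivatives are bounded by $Cm^2e^{m(\kappa-\phi(\omega)+\epsilon)}$. On the support of $\chi$ we have $|\omega|\le\phi(\omega)+\epsilon$. Estimating directly, and also after two integrations by parts, gives
$$|w(z)|\le\frac{Cm^2e^{-m\epsilon}}{1+|z|^2}\qquad\text{for }|\operatorname{Im}z|\le m.\tag{13}$$
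If $\chi$ were replaced by 1, the value at $z=0$ would be $\beta$, and the values at negative integers would be 0. The difference involves $1-\chi$, which is smooth and periodic and is supported where $\phi=b$. Integrating by parts again,
$$|w(0)-\beta|+\sum_{j\ge1}|w(-j)|\le C\beta m^2e^{-m(b-\kappa-\epsilon)}=o(\beta^\nu),\tag{14}$$
where the last step uses (12).

Fix a one-round method, and let $\mathbf u$ be a unit vector. For numbers $\xi_i\in[-1,1]$, put
$$\mathbf x^*(z)=\sum_{i\ge0}\xi_iw(z/\tau-i)\,\mathbf u,\qquad c_k=\sum_{i\le k}\xi_iw(k-i).$$
By (13), (A2) and (A3) hold with $\mathbf x_0=0$ for small $\tau$.

We choose the $\xi_k$ successively. At index $k$, the earlier answers determine $\mathbf x_k$ and the query points, at most $J+1$ points in all. As $\xi_k$ varies, $c_k$ covers an interval of length $2w(0)\ge\beta$. We can therefore make $c_k$ differ by at least $\Delta=\beta/(2J+4)$ from the $\mathbf u$-coordinate of each of these points. We answer the queries as if the objective were $\frac\lambda2\|\mathbf x-c_k\mathbf u\|^2$, where $\lambda=(\mu+L)/2$.

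It remains to realize these answers within $\mathcal F_\alpha$. Put $\sigma_k=\mathbf u^{\mathrm T}\mathbf x^*(t_k)-c_k$. By (14), $\sup_k|\sigma_k|=o(\Delta^\nu)$, uniformly over the choices of $\xi_i$. Let $\sigma(t)$ be a smooth interpolant of these values with the same bound, and put $c(t)=\mathbf u^{\mathrm T}\mathbf x^*(t)-\sigma(t)$. Fix a smooth $\psi$ with compact support in $(-1,1)$ and $\psi(\xi)=\xi$ on $[-\frac12,\frac12]$. Define
$$f(\mathbf x,t)=\frac\lambda2\|\mathbf x-c(t)\mathbf u\|^2-\lambda\Delta\,\sigma(t)\,\psi\Big(\frac{\mathbf u^{\mathrm T}\mathbf x-c(t)}\Delta\Big).$$
For small $\tau$ we have $|\sigma|\le\Delta/2$, so the gradient vanishes at $(c+\sigma)\mathbf u=\mathbf x^*$. The Hessian differs from $\lambda I$ by $O(|\sigma|/\Delta)=o(1)$, and its $\alpha$-Hölder constant is $O(|\sigma|/\Delta^\nu)=o(1)$. Thus (A1) holds.

At time $t_k$, the term containing $\psi$ vanishes near $\mathbf x_k$ and near every query point. Hence all the answers are correct, and $\|\mathbf g(\mathbf x_k,t_k)\|\ge\lambda\Delta$ for every $k$. It follows that
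$$\limsup_{\tau\to0}\frac\tau\rho\ln\frac1{\mathcal E}\le\kappa+3\epsilon.$$
Let $\epsilon\to0$ and $b\to b_*$. □

*Remark 2* Finitely many sequential rounds remove this loss. If $(1+\alpha)^p\ge2$, then $p$ Newton steps reduce an error $e\le r_0$ to at most $e^2/(4r_0)$. With this corrector, the proof of Theorem 1 applies on $\mathcal F_\alpha$, with $\nu=2$ and with $K$ and $r$ replaced by $1/(4r_0)$ and $r_0$.

Finally, neither the width $\rho$ nor the smoothness of the path has to be known.

**Theorem 4** *Assume (A1) and (A3) with $\alpha=1$, and suppose that $\|\dot{\mathbf x}^*\|\le\sigma_1$ on $[0,\infty)$. As $\tau\to0$, the MSSRE of the self-tuning model satisfies the following bounds.*

1) *It is $O(\tau^p)$ for every fixed $p$ such that $\mathbf x^*$ is $C^p$ with bounded $p$th derivative.*
2) *It is at most $(1+O(\tau\ln^2(1/\tau)))LM\Theta$ for every fixed pair $(\rho,M)$ such that (A2) holds.*

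*Proof* The model always keeps $\|\mathbf x_{k+1}-\mathbf y_k\|\le\sqrt\tau$. So, for small $\tau$, $e_k\le r_0$ implies
$$e_{k+1}\le r_0/4+\sqrt\tau+\sigma_1\tau\le r_0.$$
Every trial therefore starts with (A3) satisfied. The other assumptions are preserved by forward shifts of time.

Suppose that some trial with threshold $\beta$ is never abandoned once started. The model then stays forever in that trial or in an earlier one, so its MSSRE is at most $\beta$. It suffices to exhibit such a trial in each case.

For 1), let $\sigma_p$ bound the $p$th derivative. The binomial weights have gain less than $2^p$ and defect at most $\sigma_p\tau^p$ [5, Lemma 2.1]. By Lemma 1, the last $T$ of the NRI iterates have errors at most $E=(2\sigma_1+1)\tau$. Lemma 1 then applies to the binomial weights with $d=p$. It keeps the errors at most $E$, and after the warm-up they are at most $\max\{2\sigma_p\tau^p,2^{-T}E\}$. The residuals are then at most $C\tau^p$ for a constant $C>0$.

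For 2), choose $\rho'\in(\rho-\tau^2,\rho]$ from the list. Assumption (A2) holds with $\rho'$. By (2), replacing $\rho$ with $\rho'$ changes $\Theta$ by a factor $1+O(\tau)$. Theorem 1 bounds the residuals after the warm-up, and its proof shows that the errors are $O(\tau)$ from the end of stage 1 onward.

In both cases the proposed point equals $\mathbf y_k$ during NRI and lies within $O(\tau)$ of $\mathbf y_k$ afterwards. The distance test therefore never fails. The smallest listed threshold is $\exp(-(1+o(1))\tau^{-2})$, so the list contains a threshold that exceeds the residual bound by a factor of at most $1+\tau$. With that threshold, the residual test never fails either. □

The case $p=2$ of part 1) is the order stated in [1, Theorem 4]. Theorem 4 concerns the steady state only, and the search through trials can be long.

## 5 Illustrative example

The figures for the NHE model in this section are evaluations of the proved bounds, not simulation results. Consider Example 3 of [1] with $n=10$:
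$$f(\mathbf x,t)=\sum_{i=1}^{5}\big(4x_{2i-1}^2+2\sin(t)x_{2i-1}x_{2i}+2x_{2i}^2-22x_{2i-1}-2x_{2i}\big).$$
Its solution path is
$$x^*_{2i-1}=\frac{22-\sin t}{8-\sin^2t},\qquad x^*_{2i}=\frac{4-11\sin t}{8-\sin^2t}.$$
We may take $L=6+2\sqrt2$. For $\rho=1.5$, the bound $|\sin z|\le\cosh1.5$ shows that (A2) holds with $M=35$.

The objective is quadratic, so the Newton step is exact, and Lemma 2 bounds the MSSRE by $LM\theta_N$ for every $N$. At $\tau=0.1$ we have $N=35$ and $\Theta<6.42\times10^{-10}$, and Lemma 3 gives $\theta_N/\Theta<1.65$. In exact arithmetic, the MSSRE of the NHE model is therefore below $3.3\times10^{-7}$. For comparison, Table 4 of [1] reports $0.0878$ for the DTZD model at the same gap, and about $8.8\times10^{-4}$ at a gap ten times smaller.

## 6 Conclusions

For RTVNO with a bounded analytic path, a uniformly positive definite Hessian near that path and a nearby initial point, the minimax MSSRE of causal methods has been shown to equal $LM\Theta$ for small $\tau$. When the Hessian is Lipschitz, one Newton step per sample attains this value asymptotically, even if the width of analyticity is unknown. When the Hessian is only $\alpha$-Hölder, the best exponent of one-round methods is $2\pi\alpha/(1+\alpha)^2$. Singular Hessians, raised as a future topic in [1], and measurement noise of a fixed size are not covered by these results.
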